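# FlipSketch: Nearly Space-Optimal Estimation of Biharmonic Distance on Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The *biharmonic distance* between two nodes is the Euclidean norm of the potentials created by a unit current between them. Existing fast estimators assume access to the whole graph. We determine the memory needed when the edges of a simple connected $n$-node graph are read once, in an insertion-only stream, and the query pair is announced afterwards. For relative error $\varepsilon\le 1/300$, the answer is $\tilde\Theta(\min\{n^2,n^{3/2}/\varepsilon\})$ bits. The upper bound needs no assumption on mixing time or degrees. It comes from FlipSketch, a randomized algorithm that keeps a reweighted subgraph with $\tilde O(n/\eta)$ edges. For every node pair, this subgraph preserves each entry of the potential vector up to $\eta$ times the Euclidean norm of that vector. We also prove that, for each fixed integer $k\ge3$, a constant-factor approximation of the $k$-harmonic distance needs $\Omega(n^2)$ bits in one pass. Finally, with $\tilde O(n)$ bits, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient to estimate the biharmonic distance of a given pair to constant relative error.

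## 1 INTRODUCTION

Many distances on graphs are defined through the Laplacian pseudoinverse. Its first power gives the resistance distance, and its second gives the biharmonic distance of Lipman et al. [12]. The latter measures edge centrality [18] and the robustness of second-order consensus [19]. Together with its higher-order variants, it is also used for clustering [2].

Recent work has made single-pair queries fast on graphs that mix well. Liu et al. [13] gave push and random-walk estimators. Zheng and Zhang [20] argued that relative error is the appropriate guarantee, and their ProbeWalk algorithm attains it with cubic dependence on the walk length. They ran it on networks with more than a billion edges, each held in memory throughout.

This raises the question of how much of a graph must be kept to answer such queries. For the resistance distance, one pass over the edges and $\tilde\Theta(n/\varepsilon)$ bits suffice [4]. That result does not carry over, because a spectral approximation of the Laplacian need not approximate its square. To our knowledge, no one-pass bound below $n^2$ was known for the biharmonic distance on general graphs.

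We settle the question up to logarithmic factors. All results concern simple connected graphs, and all streams are insertion-only.

- We present FlipSketch, which preserves all pairwise potentials with an $\ell_\infty/\ell_2$ guarantee (Theorem 3.7). It yields all biharmonic distances to relative error $\varepsilon$ in one pass with $\tilde O(n^{3/2}/\varepsilon)$ bits (Corollary 3.8).
- We prove a matching lower bound for $\varepsilon\le1/300$ and queries announced after the pass. For orders $k\ge3$, the lower bound becomes $\Omega(n^2)$ (Theorem 4.2).
- We show that a subgraph preserving all biharmonic distances may need $\Omega(n^{3/2})$ edges even when chosen offline (Theorem 4.3).
- For constant error and $p=O(\log n/\log\log n)$ passes, we show that a given pair costs $n^{1+\Theta(1/p)}$ bits (Theorem 4.4).

**Table 1.** One-pass space for a small constant relative error.

| Distance | Bits | Source |
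|---|---|---|
| Resistance ($k=1$) | $\tilde\Theta(n)$ | [4] |
| Biharmonic ($k=2$) | $\tilde\Theta(n^{3/2})$ | this paper |
| $k$-harmonic, fixed integer $k\ge3$ | $\Theta(n^2)$ | this paper |

## 2 PRELIMINARIES

### 2.1 Notations

The input $\mathcal G=(V,E)$ is simple, connected and unweighted, with $n$ nodes and Laplacian $\mathcal L$. We write $\mathbf 1_v$ for a standard basis vector, $b_{uv}=\mathbf 1_u-\mathbf 1_v$, and $H=I-\frac1n\mathbf 1\mathbf 1^\top$. Throughout,
$$\ell=2\lceil\log_2(4n)\rceil,$$
and a tilde hides powers of $\ell$.

For $f\in\mathbb R^V$ and an edge $e=\{a,b\}$, let $\nabla_ef=|f_a-f_b|$ and $\operatorname{osc}(f)=\max f-\min f$. In a graph with weights $w_e$, the *energy* of $f$ on a set of edges is the sum of $w_e(\nabla_ef)^2$ over that set. A *unit potential* is a vector $g$ with $\mathcal Lg=b_{uv}$ for some $u\ne v$. By the maximum principle, it is largest at $u$ and smallest at $v$.

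We use two standard inequalities.

**Cheeger's inequality, sweep form** (see [7]). Suppose a graph has maximum degree at most $\Delta$, and $x\perp\mathbf 1$ has Laplacian Rayleigh quotient at most $\rho$. Then some threshold cut $(S,\bar S)$ of $x$ has at most $\sqrt{2\Delta\rho}\,\min\{|S|,|\bar S|\}$ edges.

**Freedman's inequality** [5]. Suppose a martingale starts at $0$, has increments at most $c$ in absolute value, and has conditional variances summing to at most $W$. Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2W+2cx/3))$.

### 2.2 Problem Definition

**Definition 2.1** ([2, 18]). The squared $k$-harmonic distance is $\beta_k(s,t)=b_{st}^\top(\mathcal L^\dagger)^kb_{st}$. We write $R=\beta_1$ for the resistance and
$$\beta(s,t)=\beta_2(s,t)=\|\mathcal L^\dagger b_{st}\|_2^2 .$$

As in [20], we drop the word "squared".

**Problem 1** (Streaming biharmonic distance query). The edges of $\mathcal G$ arrive once, in an arbitrary order fixed in advance. A pair $(s,t)$ is then announced. With probability at least $2/3$, return $\widehat\beta$ such that $|\widehat\beta-\beta(s,t)|\le\varepsilon\beta(s,t)$.

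The cost is the number of bits of memory. An estimate is *within factor $\alpha$* if it lies in $[\beta/\alpha,\alpha\beta]$.

### 2.3 Existing Algorithms

*Local estimators and indexes.* PUSH, SWF [13] and ProbeWalk [20] need random access to adjacency lists. Random projection gives an index of $\tilde O(n/\varepsilon^2)$ bits [18], but building it requires accurate Laplacian solves on the whole graph.

*Spectral sparsifiers.* A $(1\pm\zeta)$ spectral sparsifier can be built in one pass with $\tilde O(n/\zeta^2)$ bits [9]. Section 4.1 shows that this guarantee alone determines $\beta$ only if $\zeta=O(n^{-1/2})$, at which point the space bound is quadratic.

*Quadratic-form sketches.* A fixed quadratic form in $\mathcal L^\dagger$ can be estimated to relative error $\zeta$ from $\tilde O(n/\zeta)$ bits [3, 8]. For $h=\mathcal L^\dagger b_{st}$, polarization then gives $h_u-h_s$ with error $O(\zeta\sqrt{R(u,s)R(s,t)})$. This is enough when all resistances are comparable. In general, $R(u,s)/R(s,t)$ can be of order $n^2$, and our analysis removes the dependence on this ratio.

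## 3 THE FLIPSKETCH ALGORITHM

FlipSketch repeatedly finds short even cycles in well-connected parts of the stored graph. On each cycle it deletes alternate edges and doubles the others. This operation is due to Chu et al. [3], and Ding et al. [4] used it in streams. The new part is the analysis of its effect on potentials. We bound the variance using level sets, and we bound the bias caused by matrix inversion with a localization inequality.

### 3.1 Localization of Potentials

In this subsection the graph is connected, all weights are at least $1$, and the total weight is at most $n^2$.

**Lemma 3.1.** *Let $g$ be a unit potential.*

1. *The edges whose two endpoint values lie in a given interval of length $\theta$ carry energy at most $\theta$.*
2. *If $\min g=0$, then*
$$\sum_{e=\{a,b\}}\frac{w_e(\nabla_eg)^2}{\max\{g_a,g_b\}+n^{-2}}\le 2\ell .$$

*Proof.* Let $I_e$ be the open interval between the endpoint values of $e$. Summing $\mathcal Lg$ over the set $\{g>y\}$ gives
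$$\sum_{e:\,y\in I_e}w_e\nabla_eg\le1\qquad\text{for every }y .$$
Integrating over the given interval proves (1). The same inequality gives $\nabla_eg\le1$, so $\max g\le n$ in (2). Multiplying it by $1/(y+n^{-2})$ and integrating over $[0,n]$ bounds the sum in (2) by $\ln(1+n^3)\le2\ell$. ∎

For a closed trail $\gamma$, let $T_\gamma(f)=\sum_{e\in\gamma}\nabla_ef$. The next lemma says that two potentials have little overlap on short trails, however large the resistances are.

**Lemma 3.2** (Localization). *Let $\mathcal Lh=b_{st}$ and $\mathcal Lg=b_{us}$. Take a family of edge-disjoint closed trails, where each trail $\gamma$ has at most $\ell$ edges, all of the same weight $w_\gamma$. Then*
$$\Lambda:=\sum_\gamma w_\gamma T_\gamma(g)T_\gamma(h)\le4\ell^3\operatorname{osc}(h).$$

*Proof.* Shift the vectors so that $g_s=0$ and $h_t=0$. Both are then nonnegative, and $\rho:=\operatorname{osc}(h)=h_s$. At each node $v$,
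$$\sum_aw_{va}(h_v-h_a)^2=2h_v(\mathcal Lh)_v-(\mathcal Lh^2)_v,$$
where $h^2$ is the entrywise square. Multiply by $g_v$ and sum over $v$. The first term on the right contributes nothing, because $g_s=h_t=0$. Hence
$$\sum_{e=\{a,b\}}w_e(g_a+g_b)(\nabla_eh)^2=h_s^2-h_u^2\le\rho^2. \tag{1}$$

Put $M_\gamma=\min_\gamma g+n^{-2}+T_\gamma(g)$, which is at least $\max_\gamma g+n^{-2}$. For every $f$ we have $T_\gamma(f)^2\le\ell\sum_{e\in\gamma}(\nabla_ef)^2$. Lemma 3.1(2) therefore gives
$$\sum_\gamma w_\gamma T_\gamma(g)^2/M_\gamma\le2\ell^2 .$$
Next, treat the three terms of $M_\gamma$ using (1), the bound on total weight, and $T_\gamma(h)\le\ell\rho$, respectively. This gives
$$\sum_\gamma w_\gamma M_\gamma T_\gamma(h)^2\le\ell\rho^2+\ell\rho^2+\ell\rho\Lambda .$$
By Cauchy–Schwarz, $\Lambda^2\le2\ell^3\rho(2\rho+\Lambda)$. So either $\Lambda\le2\rho$ or $\Lambda^2\le4\ell^3\rho\Lambda$, and both cases give the claim. ∎

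### 3.2 Cycle-Based Reduction

Fix a positive even integer $K$ and set $\Delta=128\ell^2K$. A *batch* is a simple graph on $V$ with exactly $n\Delta$ edges, all of the same weight $w$.

**Definition 3.3** (Split graph). Orient the edges of a batch from the smaller label to the larger. At each node, divide the outgoing edges into as few groups of size at most $\Delta$ as possible, and do the same for the incoming edges. Each group becomes a *copy* of the node, incident to the edges in that group.

The split graph is bipartite, has maximum degree at most $\Delta$, and has at most $4n$ copies. Since the batch is simple, *each copy is adjacent to at most one copy of any given node*. We regard a vector on $V$ also as a vector on the copies.

**Lemma 3.4.** *In deterministic polynomial time and $\tilde O(n\Delta)$ bits, one can partition the copies into pieces and find edge-disjoint cycles of the split graph such that:*

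1. *every piece with at least two copies induces a subgraph whose unweighted Laplacian has $\lambda_2\ge2K$;*
2. *every cycle lies in one piece and has even length at most $\ell$, and every copy lies on at most $K/2$ cycles;*
3. *the cycles contain $\Omega(n\Delta/\ell^2)$ edges.*

*Proof.* Start with one part containing all copies. For a part $C$ with unweighted Laplacian $\mathcal L_C$, apply $2\Delta I-\mathcal L_C$ a total of $O(\ell^3)$ times to each vector $|C|\mathbf 1_a-\mathbf 1$, $a\in C$. This uses integers with $\tilde O(1)$ bits. If $\lambda_2<2K$, the usual power-method bound shows that one resulting vector has Rayleigh quotient at most $4K$. Whenever such a vector appears, split $C$ along its sweep cut. The final parts satisfy (1).

Each cut has at most $\sqrt{8\Delta K}=\Delta/(4\ell)$ edges per copy on its smaller side. A copy is on the smaller side at most $\ell/2$ times. Thus at most $n\Delta/2$ edges are cut.

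Call a copy *saturated* once it lies on $K/2$ chosen cycles. Greedily choose cycles of length at most $\ell$ from the unused edges that lie inside pieces and avoid saturated copies. If at least $8n$ such edges remain, they contain a subgraph of minimum degree $3$, and breadth-first search finds a further cycle of length at most $\ell$. All cycles are even because the graph is bipartite.

Suppose the chosen cycles have $U$ edges at the end. At most $2U/K$ copies are saturated, so
$$n\Delta/2\le U+2U\Delta/K+8n .$$
This proves (3). ∎

Give the edges of each chosen cycle $\gamma$ alternating signs $\chi_e=\pm1$, and let
$$F_\gamma=w\sum_{e\in\gamma}\chi_e\,b_eb_e^\top .$$
To *flip* $\gamma$ with sign $\sigma=\pm1$ is to add $\sigma F_\gamma$ to the Laplacian. A flip deletes half the edges of $\gamma$ and doubles the rest. It preserves the weighted degree of every copy.

### 3.3 Algorithm Description

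Algorithm 1 passes edges through a sequence of stages. Each stage has one buffer for each weight, and $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: FlipSketch$(\eta)$**
>
> 1. Let $K$ be the least even integer with $K\ge C_0\ell^9/\eta$, and let $\Delta=128\ell^2K$.
> 2. For each edge $e$ of the stream, call Insert$(1,e,1)$.
> 3. Return the weighted graph $\tilde{\mathcal G}$ formed by the edges in all buffers.
>
> **Insert$(j,e,w)$**
>
> 4. Add $e$ to buffer $(j,w)$. If the buffer has fewer than $n\Delta$ edges, return.
> 5. Empty the buffer into a batch and apply Lemma 3.4.
> 6. Flip each cycle with an independent uniform sign.
> 7. For each surviving edge $e'$ of the batch, in lexicographic order, call Insert$(j+1,e',w')$, where $w'$ is its new weight.

Each stage forwards at most a $1-\Omega(\ell^{-2})$ fraction of the edges it receives, so there are $J=O(\ell^3)$ stages. Flips preserve total weight. Hence every weight is a power of two below $n^2$, and at most $\ell$ weights occur. The algorithm therefore stores $O(n\Delta\ell^4)=O(n\ell^{15}/\eta)$ edges.

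For the analysis, let $\mathcal G_j$ consist of the edges finally left in stages $1,\dots,j$ together with all edges ever sent to stage $j+1$. Then $\mathcal G_0=\mathcal G$ and $\mathcal G_J=\tilde{\mathcal G}$. The pieces of *all* batches of stage $j$ are edge-disjoint in $\mathcal G_{j-1}$. A *state of stage $j$* is a graph obtained from $\mathcal G_{j-1}$ by flipping any subset of the cycles of that stage, with any signs.

**Lemma 3.5.** *Every state is connected. Let $g$ be a unit potential of a state, and let $\bar g_C$ be its mean over the copies in a piece $C$ of the same stage.*

1. *On a piece from a batch of weight $w$, the oscillation of $g$ is at most $2/(wK)$.*
2. *For every node $v$ and weight $w$,*
$$\sum_C\sum_{a\in C}(g_a-\bar g_C)^2\le\frac4{(wK)^2},$$
*where $C$ ranges over the pieces of weight $w$ that contain a copy of $v$.*

*Proof.* On the copies of a piece, the flips change the Laplacian by a symmetric matrix with zero diagonal and at most $K$ nonzero entries per row, each equal to $\pm w$. This matrix has norm at most $wK$. The current energy $\mathcal E_C$ of the piece therefore satisfies
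$$\mathcal E_C(f)\ge wK\sum_{a\in C}(f_a-\bar f_C)^2\qquad\text{for all }f. \tag{2}$$
So pieces stay connected, and by induction on the stage so do states.

Let $\theta$ be the oscillation of $g$ on $C$. By (2) and Lemma 3.1(1),
$$\theta^2\le2\sum_{a\in C}(g_a-\bar g_C)^2\le\frac{2\mathcal E_C(g)}{wK}\le\frac{2\theta}{wK}.$$
This proves the first claim. It follows that all pieces in the second claim have their values within $2/(wK)$ of $g_v$. They are edge-disjoint, so their total energy is at most $4/(wK)$ by Lemma 3.1(1). Applying (2) proves the second claim. ∎

**Lemma 3.6** (Variance). *For every unit potential $g$ of a state and every $f\in\mathbb R^V$,*
$$\sum_\gamma(g^\top F_\gamma f)^2\le\frac{8\ell^2}{K^2}\|f\|_2^2,$$
*where $\gamma$ ranges over the cycles of that stage.*

*Proof.* Let $\gamma$ lie in a piece $C$ of weight $w$, and put $g'=g-\bar g_C\mathbf 1$. Since $F_\gamma$ has zero diagonal and $F_\gamma\mathbf 1=0$,
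$$g^\top F_\gamma f=-w\sum_{\{a,b\}\in\gamma}\chi_{ab}\,(g'_af_b+g'_bf_a).$$
Its square is at most $2\ell w^2\sum(g'_a)^2f_b^2$, where the sum is over ordered adjacent pairs $(a,b)$ on $\gamma$. The cycles are edge-disjoint, and each copy $a$ is adjacent to at most one copy of each node. Hence
$$\sum_{\gamma\subseteq C}(g^\top F_\gamma f)^2\le2\ell w^2\sum_{v\text{ with a copy in }C}f_v^2\ \sum_{a\in C}(g'_a)^2 .$$
By Lemma 3.5(2), the pieces of one weight contribute at most $8\ell\|f\|_2^2/K^2$. There are at most $\ell$ weights. ∎

We can now state the guarantee, which is proved in Appendix A.1.

**Theorem 3.7.** *For $0<\eta\le1$, FlipSketch runs in one pass, polynomial time and $\tilde O(n/\eta)$ bits. It returns a connected reweighted subgraph with $\tilde O(n/\eta)$ edges. With probability at least $1-n^{-2}$, its Laplacian $\tilde{\mathcal L}$ satisfies*
$$\|\tilde{\mathcal L}^\dagger b_{st}-\mathcal L^\dagger b_{st}\|_\infty\le\eta\,\|\mathcal L^\dagger b_{st}\|_2\qquad\text{for all }s\ne t.$$

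**Corollary 3.8.** *For $0<\varepsilon<1$, Problem 1 can be solved with $\tilde O(\min\{n^2,n^{3/2}/\varepsilon\})$ bits. With high probability, the answers for all pairs are correct simultaneously.*

*Proof.* If $\varepsilon\le n^{-1/2}$, store the graph. Otherwise take $\eta=\varepsilon/(3\sqrt n)$. The two vectors in Theorem 3.7 then differ by at most $\frac\varepsilon3\sqrt{\beta(s,t)}$ in Euclidean norm. So the biharmonic distance in $\tilde{\mathcal G}$ is $(1\pm\varepsilon/3)^2\beta(s,t)$. One Laplacian solve [17] on $\tilde{\mathcal G}$ evaluates it to sufficient accuracy. ∎

## 4 LOWER BOUNDS

Our streaming lower bounds attach many nodes to a single node $v$. These nodes copy the potential of $v$, so a tiny change at $v$ becomes visible in $\beta$. A symmetric construction supplies an exact ground.

**Lemma 4.1** (Mirror). *Let $\Gamma$ be a simple graph with integers $0\le z_v\le D$, where each component has a node with $z_v>0$. Take two copies of $\Gamma$ and a path on at least $D$ ground nodes. Join both copies of each $v$ to the first $z_v$ ground nodes. The resulting graph is simple and connected, and the two copies $s,s'$ of any node satisfy*
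$$\beta_k(s,s')=2\cdot\mathbf 1_s^\top M^{-k}\mathbf 1_s,\qquad M=\mathcal L_\Gamma+\operatorname{diag}(z).$$

*Proof.* Consider the vectors that are opposite on the two copies and zero on the ground. They form an invariant subspace containing $b_{ss'}$, and the Laplacian acts on it as the positive definite matrix $M$. ∎

We lengthen the ground path as needed to obtain exactly $n$ nodes. Throughout this section $n$ is sufficiently large.

### 4.1 One Pass

**Theorem 4.2.** *Consider one-pass algorithms that succeed with probability at least $2/3$ on a pair announced after the stream.*

- *(a) Estimating $\beta$ to relative error $\varepsilon\le1/300$ requires $\Omega(\min\{n^2,n^{3/2}/\varepsilon\})$ bits.*
- *(b) Estimating $\beta$ within any fixed factor requires $\Omega(n^{3/2})$ bits.*
- *(c) For each fixed integer $k\ge3$, estimating $\beta_k$ within any fixed factor requires $\Omega(n^2)$ bits.*

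*Proof.* We reduce from indexing. Alice holds a bit string and sends one message, from which Bob must recover a bit of his choice. The message must have length linear in that of the string [10].

**Construction.** Let $q=\lfloor\sqrt{n/7}\rfloor$ and $N=q^2$. We will choose integers with $2d\le D\le N$ and $0\le j\le q$.

As in [1, 4], Alice encodes her bits as $\lfloor N/d\rfloor$ disjoint bipartite blocks with $d$ nodes on each side. This encodes $\Omega(Nd)$ bits. She adds ground edges until every block node has degree $D$.

Bob wants the bit $x$ that records whether $\{s,v\}$ is an edge. He forms a clique $Q$ on $v$ and $N-1$ reserved nodes, and joins $s$ to $j$ of the reserved nodes. Both players mirror their edges as in Lemma 4.1, and Bob queries $(s,s')$.

**Potentials.** Let $h=M^{-1}\mathbf 1_s$ and $f=h/h_s$. Then $0\le f\le1$, and $f$ vanishes on the other blocks.

Let $O$ be the block of $s$ with $s$ and $v$ removed. A node of $O$ has at most one neighbor in $\{s,v\}$. Thus $D\max_Of\le1+d\max_Of$, which gives $\max_Of\le2/D$. In particular, the sum $\xi$ of $f$ over the neighbors of $v$ in $O$ satisfies $0\le\xi\le2d/D$.

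Let $\mu$ be the mean of $f$ on $Q$. The clique Laplacian acts as $N(f-\mu)$. So $f=\mu+(1-\mu)/(N+1)$ on the $j$ reserved neighbors of $s$, and $f=\mu$ on the other reserved nodes. The current through the $j$ new edges at $s$ is
$$\iota=\frac{jN}{N+1}(1-\mu).$$
Deviations from the mean sum to zero, so $\mu-f_v=\iota/N$. The equation at $v$ then reads $Df_v=\iota+x+\xi$. Solving gives
$$\mu=\frac{\theta+(x+\xi)/D}{1+\theta},\qquad\theta=\frac{jN}{N+1}\Big(\frac1D+\frac1N\Big). \tag{3}$$
We also have $\sum_Of^2\le4/D$ and $\sum_Q(f-\mu)^2\le2/N$. Finally, $1/h_s=(Mf)_s=D+\iota+O(1)$. Therefore
$$\beta(s,s')=\frac{2(1+N\mu^2)}{(D+\iota)^2}\,\bigl(1+O(1/D)\bigr). \tag{4}$$

**Part (a).** Take $j=\min\{q,\lfloor1/(300\varepsilon)\rfloor\}$, $D=jq$ and $d=\lfloor D/100\rfloor$. Then $q\theta\in[\frac12,2]$ and $\xi\le0.02$. By (3),
$$q\mu=\frac{q\theta+(x+\xi)/j}{1+\theta}\in\Big[\frac14,4\Big],$$
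and hence $\iota=j+O(1)$.

Every possible value of $q\mu$ with $x=1$ exceeds every possible value with $x=0$ by at least $1/(2j)$. The corresponding values of $1+N\mu^2$ differ by a factor of at least $1+1/(68j)$. The remaining relative errors in (4) are $O(1/(jq))$. So the two ranges of $\beta$ are separated by a factor of at least $1+1/(100j)$. This exceeds $(1+\varepsilon)/(1-\varepsilon)$, so Bob recovers $x$. The message has $\Omega(Nd)=\Omega(n^{3/2}j)$ bits.

**Part (b).** For a large constant $\kappa$, take $j=0$, $D=\lfloor q/\kappa\rfloor$ and $d=\lfloor D/\kappa\rfloor$. Now $\iota=0$, $\mu=(x+\xi)/D$ and $\xi\le2/\kappa$. Thus $N\mu^2\ge\kappa^2$ if $x=1$, and $N\mu^2\le5$ if $x=0$. By (4) the gap is $\Omega(\kappa^2)$, and the message has $\Omega(n^{3/2}/\kappa^2)$ bits.

**Part (c).** Take $j=0$, $D=\lfloor N/\kappa\rfloor$ and $d=\lfloor D/\kappa\rfloor$. The implicit constants below depend only on $k$. For every vector $y$,
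$$y^\top My\ \ge\ \frac D2\sum_{\text{block nodes }a}y_a^2+\sum_{a\in Q}(y_a-y_v)^2\ \ge\ \frac D{6N}\|y\|_2^2. \tag{5}$$
Put $\|y\|_*^2=y^\top M^{2-k}y$. Then $\beta_k(s,s')=2h_s^2\|f\|_*^2$, with $h_s=\Theta(1/D)$. Write $f=\mu\mathbf 1_Q+f'$, where $\mathbf 1_Q$ is the indicator of $Q$.

The vector $f'$ is supported on block nodes and has norm $O(1)$. The first inequality in (5) gives $f'^\top M^{-1}f'=O(1/D)$. The second then gives $\|f'\|_*=O(\omega)$, where $\omega^2=\kappa^{k-3}/D$.

Since $\mathbf 1_Q^\top M\mathbf 1_Q=D$, Jensen's inequality and (5) give $\|\mathbf 1_Q\|_*^2=\Theta(N\kappa^{k-2})$. Hence $\mu\|\mathbf 1_Q\|_*=\Theta((x+\xi)\kappa\omega)$.

For large $\kappa$, it follows that $\|f\|_*=\Omega(\kappa\omega)$ if $x=1$, and $\|f\|_*=O(\omega)$ if $x=0$. The gap is again $\Omega(\kappa^2)$, and the message has $\Omega(n^2/\kappa^2)$ bits. ∎

In part (b), $s$ and $v$ share $\Omega(\sqrt n)$ ground neighbors, so $R(s,v)=O(n^{-1/2})$. Changing $x$ therefore changes the Laplacian spectrally by only $1+O(n^{-1/2})$, while $\beta$ changes by a large constant factor.

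### 4.2 Offline Subgraphs

The exponent $3/2$ cannot be improved for subgraphs, even with unrestricted access to the input.

**Theorem 4.3.** *Let $\mathcal G$ be the complete bipartite graph with sides of sizes $q$ and $q^2$. Every connected reweighted subgraph that preserves all biharmonic distances to relative error $1/2$ has $\Omega(n^{3/2})$ edges.*

*Proof.* Let $A$ be the small side and $B$ the large side. Differences of basis vectors on one side are eigenvectors, so $\beta=2/q^4$ inside $A$ and $\beta=2/q^2$ inside $B$. Symmetry and the triangle inequality for $\sqrt\beta$ give $\beta\ge1/(2q^2)$ between the sides.

In the subgraph, put $\phi_x=\tilde{\mathcal L}^\dagger\mathbf 1_x$. For $s,t\in A$ and $i\in B$, the hypothesis gives $\|\phi_s-\phi_t\|\le2/q^2$ and $\|\phi_i-\phi_s\|\ge1/(2q)$. Let $\tilde d_x$ and $P$ be the weighted degrees and transition matrix of the subgraph. Then
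$$\phi_x=\sum_yP_{xy}\phi_y+H\mathbf 1_x/\tilde d_x .$$

Fix $s\in A$. At $i\in B$, this identity gives
$$\|\phi_i-\phi_s-H\mathbf 1_i/\tilde d_i\|\le2/q^2,$$
so $1/\tilde d_i\ge1/(4q)$. Substituting the displayed bound into the identity at $s$ gives
$$\|Hy\|\le2/q^2,\qquad y=\mathbf 1_s/\tilde d_s+\sum_iP_{si}\mathbf 1_i/\tilde d_i .$$
Suppose $s$ has $r\le n/2-1$ neighbors. Then $\|Hy\|^2\ge\|y\|^2/2\ge1/(32q^2r)$, so $r\ge q^2/128$. Thus every node of $A$ has $\Omega(q^2)$ neighbors. ∎

### 4.3 Multiple Passes

**Theorem 4.4.** *There is a constant $c>0$ such that the following holds for $1\le p\le c\log n/\log\log n$ and a pair known in advance.*

1. *Estimating $\beta$ within factor $n^{1/5}$ in $p$ passes, with probability at least $2/3$, requires $n^{1+1/(100p)}$ bits.*
2. *Any fixed relative error is attainable in $p$ passes with $\tilde O(n^{1+3/p})$ bits.*

*Hence, with $\tilde O(n)$ bits and fixed relative error, the optimal number of passes is $\Theta(\log n/\log\log n)$.*

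The second statement is standard iterative refinement. The first shows that its pass count is optimal even for a very coarse estimate. Both are proved in Appendix A.2.

## 5 RELATED WORK

Algorithms for the biharmonic distance include random projection [18], local estimators [13, 20] and a divide-and-conquer index [15]. Zhou and Zhang [21] study how to reduce its total by adding edges. All of these work with a stored graph.

The closest results concern quadratic forms. Andoni et al. [1] showed that exact degrees inside well-connected pieces reduce the cost of a cut sketch from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Jambulapati and Sidford [8] extended this to $\mathcal L$ and $\mathcal L^\dagger$. Chu et al. [3] realized such sketches as subgraphs, and Ding et al. [4] obtained tight one-pass bounds for resistances. The calculation on a single piece in Lemma 3.6 follows this line of work. Summing over pieces through level sets is what produces the bound in terms of $\|f\|_2$.

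Lemma 3.2 is in the spirit of the localization of electrical flows by Schild, Rao and Srivastava [16]. Using a random order to control a martingale, as in Appendix A.1, is an idea of Kyng and Sachdeva [11]. Our multi-pass bound uses the communication bound and the random relabelling of Guruswami and Onak [6].

## 6 CONCLUSION

One-pass biharmonic distance queries with small relative error need $\tilde\Theta(\min\{n^2,n^{3/2}/\varepsilon\})$ bits. This places them strictly between resistance queries, which need nearly linear space, and higher-order queries, which need quadratic space. Our results are theoretical: the logarithmic factors in FlipSketch are large, and we make no claim about its practical speed. It remains open whether the same space suffices when edges can be deleted, and what the exact exponent is for each $p\ge2$.

## A PROOFS

### A.1 Proof of Theorem 3.7

The resource bounds and connectivity were shown in Section 3. It remains to bound the error. Fix $s\ne t$, and let $h^0=\mathcal L^\dagger b_{st}$ and $B=\|h^0\|_2$.

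**Step 1: Revealing the flips.** The signs used before stage $j$ determine all batches and cycles of stage $j$. We may therefore reveal the flips stage by stage. Within a stage, choose a uniformly random unrevealed cycle and reveal its sign. This produces a sequence of states from $\mathcal G$ to $\tilde{\mathcal G}$.

Let $\nu$ be the number of cycles available at a step. Each stage has fewer than $n^2$ cycles, so
$$\sum_{\text{steps}}\frac1\nu\le J\ell=O(\ell^4). \tag{6}$$

Let $\mathcal A$ be the current Laplacian and $h=\mathcal A^\dagger b_{st}$. Define
$$\delta_u=(h_u-h_s)-(h^0_u-h^0_s).$$
Stop the process as soon as $\|\delta\|_\infty>\eta B/2$. The vector $h$ equals $h^0+\delta$ up to a constant. So before stopping, $\operatorname{osc}(\delta)\le\eta B$ and $\operatorname{osc}(h)\le3B$.

**Step 2: One flip.** Fix $u\ne s$ and let $g=\mathcal A^\dagger b_{us}$. For an unrevealed cycle $\gamma$ of weight $w$, put
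$$X_\gamma=g^\top F_\gamma h,\qquad\Lambda_\gamma=wT_\gamma(g)T_\gamma(h).$$
Lemma 3.5(1) gives $wT_\gamma(g)\le2\ell/K$. The unrevealed cycles are edge-disjoint closed trails of the current state, so Lemma 3.2 applies to them. Hence
$$|X_\gamma|\le\Lambda_\gamma\le\frac{6\ell^2B}K,\qquad\sum_\gamma\Lambda_\gamma\le12\ell^3B. \tag{7}$$

After the flip, the Laplacian is $\mathcal A'=\mathcal A+\sigma F_\gamma$. Both states are connected, so applying the resolvent identity twice on $\mathbf 1^\perp$ gives
$$\mathcal A'^\dagger=\mathcal A^\dagger-\sigma\mathcal A^\dagger F_\gamma\mathcal A^\dagger+\mathcal A^\dagger F_\gamma\mathcal A'^\dagger F_\gamma\mathcal A^\dagger .$$
The increment of $\delta_u$ is therefore
$$Z=-\sigma X_\gamma+r,\qquad r=g^\top F_\gamma\mathcal A'^\dagger F_\gamma h .$$
For edges $e,e'$ of $\gamma$, Lemma 3.5(1) in the new state gives $|b_e^\top\mathcal A'^\dagger b_{e'}|\le2/(wK)$. Expanding both factors $F_\gamma$ then yields $|r|\le2\Lambda_\gamma/K$.

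The term $\sigma X_\gamma$ has conditional mean zero. By (7),
$$|Z|=O\Big(\frac{\ell^2B}K\Big),\qquad\bigl|\mathbb E[Z\mid\text{past}]\bigr|\le\frac{24\ell^3B}{\nu K}. \tag{8}$$

**Step 3: Conditional variance.** We have no direct bound on $\|h\|_2$, so we apply Lemma 3.6 to the original vector $h^0$. Since $X_\gamma=g^\top F_\gamma h^0+g^\top F_\gamma\delta$, one of these two terms has absolute value at least $|X_\gamma|/2$. Thus
$$X_\gamma^2\le4(g^\top F_\gamma h^0)^2+2|X_\gamma|\,|g^\top F_\gamma\delta| .$$
Also $|g^\top F_\gamma\delta|\le wT_\gamma(g)\operatorname{osc}(\delta)\le2\ell\eta B/K$. Lemma 3.6 and (7) now give
$$\sum_\gamma X_\gamma^2\le\frac{32\ell^2B^2}{K^2}+\frac{48\ell^4\eta B^2}K,\qquad\sum_\gamma\Big(\frac{2\Lambda_\gamma}K\Big)^2\le\frac{288\ell^5B^2}{K^3}.$$
Since $K\ge\ell^9/\eta$, it follows that
$$\mathbb E[Z^2\mid\text{past}]=O\Big(\frac{\ell^4\eta B^2}{\nu K}\Big). \tag{9}$$

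**Step 4: Concentration.** By (6) and (8), the conditional means have total absolute value $O(\ell^7B/K)$. This is at most $\eta B/4$ when $C_0$ is large.

Subtracting the conditional means from the stopped process $\delta_u$ leaves a martingale. Its increments are $O(\ell^2B/K)$. By (6) and (9), its conditional variances sum to $O(\ell^8\eta B^2/K)$. By Freedman's inequality, it reaches $\eta B/4$ in absolute value with probability at most
$$2\exp\bigl(-\Omega(\eta K/\ell^8)\bigr)\le2\exp\bigl(-\Omega(C_0\ell)\bigr)\le n^{-5}.$$

Take a union bound over $u,s,t$. With probability at least $1-n^{-2}$, the process is not stopped for any pair. In that case the final difference $h-h^0$ has mean zero and oscillation at most $\eta B$. Hence $\|h-h^0\|_\infty\le\eta B$. ∎

### A.2 Proof of Theorem 4.4

**Upper bound.** In the first pass, compute a spectral sparsifier [9] such that $I-\tilde{\mathcal L}^\dagger\mathcal L$ contracts the $\mathcal L$-norm by a factor $\zeta=(\varepsilon/(3n^{3/2}))^{1/p}$. For fixed $\varepsilon$, this takes $\tilde O(n/\zeta^2)=\tilde O(n^{1+3/p})$ bits.

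Set $x_0=0$ and $x_{i+1}=x_i+\tilde{\mathcal L}^\dagger(b_{st}-\mathcal Lx_i)$. Each iterate after $x_1$ needs one further pass. The nonzero eigenvalues of $\mathcal L$ lie in $[n^{-2},n]$. So, for $h=\mathcal L^\dagger b_{st}$,
$$\|x_p-h\|_2\le n^{3/2}\zeta^p\|h\|_2=\tfrac\varepsilon3\|h\|_2,$$
and $\|x_p\|_2^2$ is the required estimate.

**Lower bound, Step 1: The communication problem.** Put $a=p+1$. An instance of *limited pointer chasing equality* consists of $2a$ functions $f_1,\dots,f_a,f'_1,\dots,f'_a:[N]\to[N]$, one for each of $2a$ players. Its answer is $1$ if
$$f_1\circ\dots\circ f_a(1)=f'_1\circ\dots\circ f'_a(1),$$
or if some function takes one value at least $r$ times. Otherwise its answer is $0$. Here $r=\Theta(\log N)$ is the threshold fixed in [6]. The players speak in the listed order for $p$ rounds.

We use the following bound of Guruswami and Onak [6, Lemma 6 and the direct-sum step of Section 6]. If $2\le a\le\log N$ and $\tau\le\sqrt N$, then computing the OR of $\tau$ instances with error at most $N^{-2}$ requires $\tau N/\log^{O(1)}N$ bits of communication.

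Choose
$$N=\Big\lfloor\frac n{4a+5}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{N^{1/(32a)}}{2r}\Big\rfloor,\qquad d=2r\tau .$$
For small enough $c$, we have $\tau\ge1$. Each player can announce with one bit whether one of their functions takes a value $r$ times. So we may assume that none does.

**Step 2: The overlay graph.** Draw each instance on layers $0,\dots,2a$, each a copy of $[N]$. The two chains of functions point from the outer layers toward layer $a$. Let $s$ and $v$ be the nodes labelled $1$ in layers $0$ and $2a$.

Each instance is a forest of maximum degree at most $2r$. If its answer is $1$, it joins $s$ to $v$ by a path of length $2a$. Otherwise it does not join them at all.

Relabel each layer of each instance by an independent uniform permutation, keeping $s$ and $v$ fixed. Let $\Gamma$ be the union of the relabelled forests, with repeated edges removed. Its maximum degree is at most $d$. All edges between two consecutive layers belong to one player.

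Suppose all answers are $0$, and let $m_0=\lfloor\frac34\log_dN\rfloor$. We claim that, with probability $1-o(1)$, $\Gamma$ has no $s$–$v$ path of length at most $m_0$.

Take a simple such path of length $m$, and assign each of its edges to an instance containing it. The path splits into $i\ge2$ maximal segments, each within one instance. Describe it by the instance of each edge and by the segments in the forests before relabelling. The first segment is traced from $s$ and the last from $v$. Each of the other $i-2$ segments needs a starting label. This gives at most $(2r)^mN^{i-2}$ descriptions for each of the $\tau^m$ sequences of instances.

A description is realized only if consecutive segments meet at all $i-1$ junctions. For a simple path, the $2(i-1)$ forest nodes involved are distinct and differ from $s$ and $v$. Exposing their new labels one at a time bounds the probability by
$$(N-3m_0)^{-(i-1)}\le2N^{-(i-1)} .$$
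The total probability is at most $\sum_{m\le m_0}2d^m/N\le4N^{-1/4}$, which proves the claim.

**Step 3: Amplification.** Give each node of $\Gamma$ exactly $d^2$ ground edges, attach $N$ leaves to $v$, and apply Lemma 4.1. This uses at most $(4a+5)N\le n$ nodes.

Let $h=M^{-1}\mathbf 1_s$. Each leaf has potential $h_v$ and carries no current. So the restriction of $h$ to $\Gamma$ is $(\mathcal L_\Gamma+d^2I)^{-1}\mathbf 1_s$, which has norm at most $1$. Hence
$$2Nh_v^2\le\beta(s,s')\le2+2Nh_v^2 .$$
By the Neumann series, $h_v$ is the sum over $s$–$v$ walks in $\Gamma$ of $\prod_x(d^2+\deg_\Gamma x)^{-1}$, where $x$ runs over the nodes of the walk with multiplicity.

- If some answer is $1$, then $h_v\ge(2d^2)^{-(2a+1)}\ge d^{-8a}\ge N^{-1/4}$. Thus $\beta(s,s')\ge2\sqrt N$.
- If all answers are $0$, then with probability $1-o(1)$ we have $h_v\le\sum_{m>m_0}d^md^{-2(m+1)}\le N^{-3/4}$. Thus $\beta(s,s')\le4$.

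An estimate within factor $n^{1/5}$ distinguishes these two cases.

**Step 4: Simulation.** The players simulate a $p$-pass algorithm with $S$ bits by handing on its memory. They run $O(\log N)$ copies in parallel with independent relabellings, and a majority vote reduces the error to $N^{-3}$. Newman's argument [14] removes the shared randomness at a cost of $O(\log N)$ bits, keeping the error below $N^{-2}$.

The total communication is $O(p^2S\log N)$. Since $a\le2p$, we obtain
$$S\ge\frac{\tau N}{\log^{O(1)}N}\ge\frac{n^{1+1/(64p)}}{\log^{O(1)}n}\ge n^{1+1/(100p)},$$
where the last inequality holds for small enough $c$. ∎
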